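\documentclass[a4paper]{amsart}
\usepackage[top=2.9cm,bottom=2.9cm,inner=2.5cm,outer=2.5cm]{geometry}
\usepackage{amssymb,mathtools,enumerate,parskip,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tQ}{\widetilde{Q}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand*\dd{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator*{\osc}{osc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title[The logarithmic deep splitting filter]{Divergence and a sharp tail condition for the logarithmic deep splitting filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The logarithmic version of the deep splitting filter, which is the version used in high dimensions, is analyzed for models with additive noise. For Gaussian priors and a large class of smooth and bounded nonlinearities, the time-discrete scheme is shown to diverge. After three steps the approximate density is not integrable, and with $N$ steps per observation its logarithm at the $k$th observation equals $\exp(2^{kN(1+o(1))})$ at every point. The class contains the $10$-dimensional example of B{\aa}gmark, Andersson, Larsson and Rydin. The admissible tails are then identified: the scheme converges for all models whose log-prior and log-likelihoods have gradients of size $O((\log|x|)^\alpha)$ if and only if $\alpha<\frac12$, and in that case with order one. Finally, a modification of the far tails of the prior and the likelihoods is shown to restore order one, uniformly in space and in total variation, with no other change to the algorithm.
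\end{abstract}

\maketitle

\section{Introduction}

Probability densities in high dimensions take values that are too small to be learned by gradient descent, and the usual remedy is to learn their logarithms. For the exact Bayesian filter this is only a change of variables. For a numerical scheme it is a change of method, since the linear Fokker--Planck equation is replaced by a Hamilton--Jacobi equation with a quadratic gradient term.

The deep splitting method \cite{Beck} solves a parabolic equation by a sequence of regressions along Euler--Maruyama paths. B{\aa}gmark, Andersson, Larsson and Rydin \cite{BALR} combined it with Bayes' formula and obtained a filter that converges with order one. Their theorem concerns the scheme for the density. Their $10$-dimensional experiment \cite[Section 4.5]{BALR} uses instead the logarithmic scheme of \cite{BR}, for which we know of no error analysis. In this paper we ask whether the logarithmic scheme inherits the convergence. It does not, and it fails for the very model of that experiment.

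The analyses of deep splitting for semilinear equations in \cite{FK,GPW} assume Lipschitz nonlinearities. The recent filter in \cite{Kikuchi} stores a log-density, but it propagates the density by a linear formula and evaluates no gradients. For Backward Stochastic Differential Equations (BSDEs) with quadratic drivers, rates have been proved for schemes with a truncated driver, with bounded terminal data in \cite{CR16} and with unbounded, truncated, terminal data in \cite{Richou}. On the negative side, doubly exponential growth on rare events is the mechanism behind the divergence of Euler's method for superlinear coefficients \cite{HJK}, and behind the explosion of explicit schemes for BSDEs that are superlinear in the solution variable \cite{LRS}. For a quadratic driver, \cite[Example 4.1]{CS} exhibits the breakdown of a random walk scheme with terminal data that depend on the grid. A von Neumann analysis for linear drivers is given in \cite{CR15}.

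The problem here differs from these in two ways. The data are fixed and smooth, the coefficients are bounded, and the quantity that is squared is a gradient. Hence a large value does not by itself produce a larger one, and it must be shown that the iterates keep oscillating although each step smooths them. Moreover, we want to locate the border between convergence and divergence for the scheme as it stands, without truncation.

\subsection{Problem formulation}
Let the state solve
\begin{equation*}
 \dd S_t=\mu(S_t)\dd t+\sigma\dd W_t,\quad t\in(0,T],\qquad S_0\sim q_0,
\end{equation*}
in $\R^d$, and let $y_0,\dots,y_K$ be measurements at the times $kT/K$, with likelihood $L$. We fix the measurements and refer to
\begin{equation*}
 \ell_0=\log q_0+\log L(y_0,\cdot),\qquad \ell_k=\log L(y_k,\cdot),\quad k=1,\dots,K,
\end{equation*}
as the data. The unnormalized filter $p$ starts from $e^{\ell_0}$, solves the Fokker--Planck equation between the measurements, and is multiplied by $e^{\ell_k}$ at time $kT/K$. We take it right-continuous in time. For an auxiliary drift $b$, the function $v=\log p$ satisfies, between the measurements,
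\begin{equation}\label{eq:HJ}
 \partial_tv=A_bv+H(\cdot,\nabla v),\qquad
 H(x,z)=\tfrac12|\sigma^\top z|^2-(\mu+b)(x)\cdot z-\diver\mu(x),
\end{equation}
where $A_b=\frac12\operatorname{tr}(\sigma\sigma^\top\D^2)+b\cdot\nabla$. Let $\tau=\frac{T}{KN}$ and $t_n=n\tau$, let $\xi$ be a standard normal vector, and define
\begin{equation*}
 Z^x=x+\tau b(x)+\sqrt\tau\sigma\xi,\qquad Q\phi(x)=\E[\phi(Z^x)],\qquad
 \cS\phi=Q\big(\phi+\tau H(\cdot,\nabla\phi)\big).
\end{equation*}
The logarithmic deep splitting filter approximates $v(t_n)$ by $u_n$, where
\begin{equation}\label{eq:scheme}
 u_0=\ell_0,\qquad u_{n+1}=\cS u_n+\lambda_{n+1},\quad n=0,\dots,KN-1.
\end{equation}
Here $\lambda_{kN}=\ell_k$, and $\lambda_n=0$ if $N$ does not divide $n$. For $b=\mu$ this is the scheme of \cite{BR}, written for $\log p$ in place of $-\log p$.

The paper makes three contributions. Theorem~\ref{thm:div} shows that \eqref{eq:scheme} diverges at every point for Gaussian priors and nonlinearities that persist at infinity, and it gives the rate. Theorem~\ref{thm:tail} shows that the critical tail is $\exp(-|x|\sqrt{\log|x|})$, only slightly lighter than exponential. Theorem~\ref{thm:repair} gives a remedy. The critical tail has a short explanation. A step is unstable where the gradient exceeds $\tau^{-1/2}\approx\sqrt N$. Repeated squaring then produces values of size $\exp(2^N)$, which outweigh Gaussian transition probabilities up to distance $2^{N/2}$. Thus what matters is whether the gradient reaches $\sqrt N$ within that distance.

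Section~\ref{sec:main} contains the setting and the main results. The divergence is proved in Section~\ref{sec:div} and the convergence in Section~\ref{sec:conv}. Section~\ref{sec:ex} treats examples and discusses the scope of the results.

\section{The logarithmic deep splitting filter and main results}\label{sec:main}

\subsection{Notation}
We write $\jb x=(1+|x|^2)^{1/2}$, $B(x,\rho)$ for a closed ball, $B_R=B(0,R)$, and $\osc_B\phi=\max_B\phi-\min_B\phi$. The Jacobi matrix of a vector field $V$ is $\D V$, and $\|\cdot\|$ is the supremum norm. By $C_{\mathrm b}^\infty$ and $C_{\mathrm p}^\infty$ we denote the smooth functions that, together with all their derivatives, are bounded and polynomially bounded, respectively. Positive constants $c$ and $C$ may change between occurrences, but they never depend on $N$, $n$ or $x$.

\subsection{Setting}
The following is assumed unless otherwise stated.
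\begin{enumerate}[(i)]
\item The drifts $\mu$ and $b$ belong to $C_{\mathrm b}^\infty$, and $\sigma$ is a constant invertible matrix.
\item The data $\ell_0,\dots,\ell_K$ are smooth and bounded from above, and each of their derivatives of order at least two is bounded.
\end{enumerate}
Condition (ii) holds for a Gaussian prior and Gaussian measurement noise if the measurement function is affine or belongs to $C_{\mathrm b}^\infty$. We always take $N$ so large that $\tau\le1$ and $\tau\|\D b\|\le1$.

\subsection{The exact filter and its logarithmic approximation}
Let $X$ solve $\dd X_t=-\mu(X_t)\dd t+\sigma\dd W_t$ with $X_0=x$. The Feynman--Kac formula and the Markov property give
\begin{equation}\label{eq:FK}
 p(t,x)=\E[\Pi],\qquad
 \Pi=\exp\Big(\sum_{k:\,t_{kN}\le t}\ell_k(X_{t-t_{kN}})-\int_0^t\diver\mu(X_{t'})\dd t'\Big).
\end{equation}
The operator $\cS$ maps $C_{\mathrm p}^\infty$ into itself, so that every $u_n$ is finite and smooth. Let $(Z_n)$ be the Markov chain with kernel $Q$, started from a positive density with finite moments. Since conditional expectation is an orthogonal projection, $\cS u_{kN+n}$, $0\le n<N$, is the unique continuous minimizer of
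\begin{equation*}
 \phi\mapsto\E\Big[\big|\phi(Z_{N-n-1})-\big(u_{kN+n}+\tau H(\cdot,\nabla u_{kN+n})\big)(Z_{N-n})\big|^2\Big].
\end{equation*}
Thus, as in the convergence theorem of \cite{BALR}, we study the exact solutions of the regression problems on which the networks are trained.

\subsection{Main results}
The divergence theorem uses one more condition. It says that the tails of $e^{\ell_0}$ are like $\exp(-|x|^{1+s})$, and that the model remains nonlinear along some sequence tending to infinity.
\begin{enumerate}[(i)]\setcounter{enumi}{2}
\item There are $s\in(0,1]$, a decomposition $\ell_0=\ell_*+\vartheta$ with $\vartheta\in C_{\mathrm b}^\infty$, and nonzero points $x_j$ with $|x_j|\to\infty$, such that $|\nabla\ell_*|\le C\jb x^s$, $|\D^3\ell_*|\le C\jb x^{-s}$, and
\begin{equation*}
 \big|\D(\mu-\sigma\sigma^\top\nabla\vartheta)(x_j)^\top\nabla\ell_*(x_j)\big|\ge c|x_j|^s .
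\end{equation*}
\end{enumerate}
If $\ell_0$ is quadratic with Hessian $-2I$, for instance, it suffices that $\D\mu(x)^\top x$ is not $o(|x|)$.

\begin{theorem}\label{thm:div}
Assume {\rm(i)--(iii)}.
\begin{enumerate}[\rm(a)]
\item Let $m\ge2$ be an integer with $s2^m>2$. For all large $N$ we have $\int_{\R^d}e^{u_n}\dd x=\infty$ for $m<n\le KN$. If $s=1$, this holds for all $n\ge3$.
\item Let $k\in\{1,\dots,K\}$. If $\sup_j|x_{j+1}|/|x_j|<\infty$, then, locally uniformly in $x\in\R^d$,
\begin{equation*}
 u_{kN}(x)\to\infty\quad\text{and}\quad\frac{\log_2\log u_{kN}(x)}{kN}\to1,\qquad\text{as }N\to\infty .
\end{equation*}
Without the condition on the ratios, the same holds along a subsequence.
\end{enumerate}
\end{theorem}

Condition (iii) does not involve $b$, so that no choice of auxiliary drift helps. The second result shows how heavy the tails must be for convergence to be guaranteed.

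\begin{theorem}\label{thm:tail}
For $\alpha\ge0$, consider the condition
\begin{equation}\label{eq:tail}
 |\nabla\ell_k(x)|\le C(1+\log\jb x)^\alpha,\qquad x\in\R^d,\ k=0,\dots,K.
\end{equation}
\begin{enumerate}[\rm(a)]
\item If {\rm(i)}, {\rm(ii)} and \eqref{eq:tail} hold with $\alpha<\frac12$, then, for all large $N$,
\begin{equation*}
 \max_{n\le KN}|u_n(x)-\log p(t_n,x)|\le C\tau(1+\log\jb x)^{4\alpha},\qquad |x|\le2^{N/2}.
\end{equation*}
\item Let $d=K=T=\sigma=1$, $\mu=b=0$ and $L\equiv1$. There is a probability density $q_0$, satisfying {\rm(ii)} and \eqref{eq:tail} with $\alpha=\frac12$, such that $u_N\ge\exp(2^{N/8-2})$ on $B_{2^{N/4}}$ for all large $N$ divisible by $8$.
\end{enumerate}
\end{theorem}

The remedy is to give the data exponential tails outside a slowly growing ball. Fix a smooth $\chi\colon\R^d\to[0,1]$ that equals $1$ on $B_1$ and vanishes outside $B_2$, and write $\chi_r=\chi(\cdot/r)$.

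\begin{theorem}\label{thm:repair}
Assume {\rm(i)}, {\rm(ii)} and $\ell_0(x)\le C-c|x|$. Let $(\log N)^2\le r\le N^{1/6}$, and let $\bar u_n$ solve \eqref{eq:scheme} with the data
\begin{equation*}
 \bar\ell_k(x)=\chi_r(x)\ell_k(x)-(1-\chi_r(x))\jb x,\qquad k=0,\dots,K.
\end{equation*}
Then, for all large $N$,
\begin{equation*}
 \max_{n\le KN}\big|e^{\bar u_n(x)}-p(t_n,x)\big|\le C\tau e^{-c|x|},\qquad x\in\R^d,
\end{equation*}
where $p$ is the filter for the original data. In particular, the normalized densities converge with order one in $L^\infty$ and in total variation, and so does each moment.
\end{theorem}

The substitution $x=\sigma\widetilde x$ commutes with the scheme, preserves the assumptions, and changes distances by bounded factors. In the proofs we therefore let $\sigma=I$. We write $\beta=\mu+b$ and $J=I+\tau\D b$, so that $\|J\|\le2$. Differentiation and Gaussian integration by parts give
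\begin{equation}\label{eq:grad}
 \nabla Q\phi(x)=J(x)^\top Q\nabla\phi(x)=\tau^{-1/2}J(x)^\top\E[\phi(Z^x)\xi].
\end{equation}

\section{Divergence proofs}\label{sec:div}
Section~\ref{sec:prel} contains upper bounds and a squaring inequality. In Section~\ref{sec:local} we show that the growth starts far out in the tails, and in Section~\ref{sec:global} that it reaches every point. Section~\ref{sec:critical} contains the proof of Theorem~\ref{thm:tail}(b).

\subsection{Preliminaries for the analysis}\label{sec:prel}
In this subsection the data may be any functions in $C_{\mathrm p}^\infty$, and the number of steps is arbitrary. We introduce the pointwise quantity $[\phi]=|\phi|+\sqrt\tau|\nabla\phi|$ and the Markov kernel
\begin{equation*}
 \tQ\phi(x)=\E[(1+|\xi|)\phi(Z^x)]\big/\E[1+|\xi|].
\end{equation*}
Clearly $Q\phi\le C\tQ\phi$ for $\phi\ge0$. The second formula in \eqref{eq:grad} gives
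\begin{equation}\label{eq:onestep}
 [\cS\phi]\le C\tQ\big((1+[\phi])^2\big),\qquad
 [\cS\phi-\cS\psi]\le C\tQ\big((1+[\phi]+[\psi])[\phi-\psi]\big).
\end{equation}
Let $(\widetilde Z_j)$ be the chain with kernel $\tQ$ started at $x$, and let $\Delta_n=\max_{j\le n}|\widetilde Z_j-x|$. The increments are uniformly sub-Gaussian. Hence, for $q\ge1$,
\begin{equation}\label{eq:moments}
 \|\Delta_n\|_{L^q(\Omega)}\le Cn\sqrt q,\qquad \mathbb P(\Delta_n\ge\rho)\le Ce^{-c\rho^2/n^2}.
\end{equation}
By Jensen's inequality and induction, nonnegative functions $w_j$ satisfy
\begin{equation}\label{eq:jensen}
 w_{j+1}\le\tQ(w_j^2)\ \text{ for all }j\qquad\Longrightarrow\qquad w_j\le\tQ^j\big(w_0^{2^j}\big)\ \text{ for all }j.
\end{equation}

\begin{lemma}\label{lem:upper}
Let $A\ge1$ and $\nu\ge2$. If $[\ell_k]\le A\jb x^2$ for all $k$ and $[u_m]\le A\jb x^\nu$, then, for $n\ge m$,
\begin{equation*}
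 [u_n](x)+Q[u_n](x)\le\Big(C_\nu A\big(\jb x+(n+1)2^{n/2}\big)^\nu\Big)^{2^{n-m}}.
\end{equation*}
\end{lemma}
\begin{proof}
By \eqref{eq:onestep} and $\jb\cdot^2\le C\tQ\jb\cdot^2$, the functions $w_j=C_*(A\jb\cdot^2+[u_{m+j}])$ satisfy the hypothesis of \eqref{eq:jensen} if $C_*$ is large, independently of $A$. Since $w_0\le2C_*A\jb\cdot^\nu$, the claim follows from \eqref{eq:moments} with $q=\nu2^{n-m}$.
\end{proof}

\begin{lemma}\label{lem:locality}
Let $u_n$ and $\bar u_n$ solve \eqref{eq:scheme} with data that agree on $B(x,\rho)$ and satisfy $[\ell_k],[\bar\ell_k]\le A\jb\cdot^2$, $A\ge1$. Then $e_n=[u_n-\bar u_n]$ satisfies
\begin{equation*}
 e_n(x)+Qe_n(x)\le\exp\Big(C2^n\big(n+1+\log(A\jb x)\big)-\frac{c\rho^2}{(n+1)^2}\Big).
\end{equation*}
\end{lemma}
\begin{proof}
Let $w=2A\jb\cdot^2\mathbf 1_{\R^d\setminus B(x,\rho)}$. Then $e_0\le w$, and \eqref{eq:onestep} gives
\begin{equation*}
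 e_{j+1}\le\tQ\big(C(1+[u_j]+[\bar u_j])e_j\big)+w .
\end{equation*}
By iteration, $e_n(x)$ and $\tQ e_n(x)$ are bounded by sums of $n+1$ expectations of products along $\widetilde Z$. Each product contains one factor $w$, and therefore vanishes unless $\Delta_{n+1}\ge\rho$. By Lemma~\ref{lem:upper} with $m=0$ and $\nu=2$, and since $1+\sum_{j<n}2^j=2^n$, each product is at most
\begin{equation*}
 \Big(CA\big(\jb x+\Delta_{n+1}+(n+1)2^{n/2}\big)^2\Big)^{2^n}.
\end{equation*}
The Cauchy--Schwarz inequality and \eqref{eq:moments} complete the proof.
\end{proof}

The lower bounds rest on two properties of $Q$. There is $c_0\in(0,1]$ such that, for $\phi\ge0$,
\begin{equation}\label{eq:harnack}
 Q^2\phi\ge c_0Q\phi,\qquad (Q\phi(x'))^2\le e^{4|x-x'|^2/\tau}\,Q(\phi^2)(x).
\end{equation}
Indeed, $\frac23|z|^2-2\tau^2\|b\|^2\le|z-\tau b(x)|^2\le\frac43|z|^2+4\tau^2\|b\|^2$ gives $cP_{3\tau/4}\le Q\le CP_{3\tau/2}$, where $P_t$ is the Brownian semigroup. This implies the first inequality. The second, a Gaussian case of Wang's Harnack inequality \cite{Wang}, is the Cauchy--Schwarz inequality applied to the likelihood ratio of $Z^{x'}$ and $Z^x$.

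Let $C_H=\|\beta\|^2+\|\diver\mu\|$, so that $\frac14|z|^2\le H(x,z)+C_H\le|z|^2+2C_H$. We define
\begin{equation*}
 \underline u_0=\ell_0,\qquad \underline u_{n+1}=Q\underline u_n-C_H\tau+\lambda_{n+1},\qquad f_n=u_n-\underline u_n .
\end{equation*}
Then $f_0=0$ and
\begin{equation}\label{eq:f}
 f_{n+1}=Q\Phi_n,\qquad \Phi_n:=f_n+\tau\big(H(\cdot,\nabla u_n)+C_H\big)\ge f_n+\tfrac\tau4|\nabla u_n|^2 .
\end{equation}
In particular $f_n\ge0$. By \eqref{eq:harnack} and Jensen's inequality we get, for $n>m$,
\begin{equation}\label{eq:flower}
 f_n\ge c_0^n\,Qf_m,\qquad Qf_n\ge\tfrac14c_0^{n-m}\,\tau(Q|\nabla u_m|)^2 .
\end{equation}
On a ball, we measure the slope and the lowest level of $u_n$ by
\begin{equation*}
 \Gamma_n(R)=\max_{B_R}\tau(Q|\nabla u_n|)^2,\qquad U_n(R)=\min_{B_R}Qu_n-\min_{B_R}Q\underline u_n .
\end{equation*}
The next lemma says that the slope is squared, unless the next iterate is large on the whole ball.

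\begin{lemma}\label{lem:square}
Let $c_1=(c_0/32)^2$. If $U_{n+1}(R)\le\frac{c_0}8\Gamma_n(R)$, then $\Gamma_{n+1}(R)\ge c_1\tau R^{-2}\Gamma_n(R)^2$.
\end{lemma}
\begin{proof}
By \eqref{eq:flower}, $\max_{B_R}Qu_{n+1}\ge\frac{c_0}4\Gamma_n(R)+\min_{B_R}Q\underline u_{n+1}$. The hypothesis then gives $\osc_{B_R}Qu_{n+1}\ge\frac{c_0}8\Gamma_n(R)$. By \eqref{eq:grad}, this oscillation is at most $4R(\Gamma_{n+1}(R)/\tau)^{1/2}$.
\end{proof}

\subsection{Local growth}\label{sec:local}
We show that the degree of growth at infinity doubles in each step after the second, and that the leading coefficient is only polynomially small in $\tau$.

\begin{lemma}\label{lem:seed}
Assume {\rm(i)--(iii)} and fix $m\ge2$. There are $a$ and $C$ such that, for all large $N$, we have $[u_m]\le C\jb x^{\max(2,s2^{m-1})}$ and
\begin{equation*}
 \Gamma_m(2|x_j|)\ge N^{-a}|x_j|^{s2^m}\qquad\text{whenever }|x_j|\ge N^a .
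\end{equation*}
\end{lemma}
\begin{proof}
We take $N>m$, so that no update occurs. Let $\cO(\nu)$ be the class of functions, possibly depending on $N$, such that the function and each of its derivatives is bounded by a constant times $\jb x^\nu$, uniformly in $N$. It\^o's formula gives
\begin{equation}\label{eq:ito}
 Q\phi(x)-\phi(x)=\int_0^\tau\E\big[\big(b(x)\cdot\nabla\phi+\tfrac12\Delta\phi\big)(x+tb(x)+W_t)\big]\dd t .
\end{equation}
Hence both $Q$ and $\tau^{-1}(Q-I)$ preserve $\cO(\nu)$.

Let $\zeta=\nabla\ell_*\in\cO(s)$ and $\widetilde\beta=\beta-\nabla\vartheta$. Then $H(\cdot,\nabla\ell_0)=\frac12|\zeta|^2-\widetilde\beta\cdot\zeta+\cO(0)$, and $\D\zeta\in\cO(0)$. Thus
\begin{equation}\label{eq:u1}
 \nabla u_1=J^\top Q\big(\zeta+\tau\D\zeta\,\zeta-\tau\D\widetilde\beta^\top\zeta\big)+\cO(0).
\end{equation}
It follows that $\nabla u_1$ and $\nabla f_1$ belong to $\cO(s)$, as does $\nabla\underline u_n$ for each fixed $n$. Moreover $f_1\in\cO(2s)$. By \eqref{eq:f} and induction, $\Phi_n,f_{n+1}\in\cO(s2^n)$ for each fixed $n\ge1$. This proves the upper bound.

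We call $\phi\in\cO(\nu)$ \emph{saturated of degree $\nu$} if there are $a,a'\ge1$ such that, for all large $N$,
\begin{equation*}
 \osc_{B(x_j,N^a)}\phi\ge N^{-a}|x_j|^\nu\qquad\text{whenever }|x_j|\ge N^{a'}.
\end{equation*}
We may always increase $a'$, and we do so without mention. We also use that every $\phi\in C^1$ satisfies
\begin{equation}\label{eq:flat}
 \min_{B(x,\rho)}|\nabla\phi|\le6A/\rho\qquad\text{if }|\phi|\le A\text{ on }B(x,\rho).
\end{equation}
This is seen at a minimum point of $\phi+3A|\cdot-x|^2/\rho^2$, which is interior.

\emph{Step 1: $Q$ preserves saturation.} Let $\phi$ be saturated and $\rho=N^a$. Fix an integer $l>a$, and let $\widetilde\phi=\phi-Q\phi(x_j)$. We have
\begin{equation*}
 \widetilde\phi=\sum_{i=0}^{l-1}(I-Q)^iQ\widetilde\phi+(I-Q)^l\phi .
\end{equation*}
On $B(x_j,\rho)$ the last term is bounded by $C\tau^l|x_j|^\nu$. The probability that the chain with kernel $Q$ moves a unit distance within $l$ steps is smaller than any power of $\tau$. Hence $|Q^iQ\widetilde\phi|\le\osc_{B(x_j,2\rho)}Q\phi+C\tau^l|x_j|^\nu$ on $B(x_j,\rho)$ for $i<l$. We conclude that
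\begin{equation*}
 \osc_{B(x_j,\rho)}\phi\le2^{l+1}\osc_{B(x_j,2\rho)}Q\phi+C\tau^l|x_j|^\nu .
\end{equation*}
Since $l>a$, the function $Q\phi$ is saturated of the same degree.

\emph{Step 2: $\Phi_1$ is saturated of degree $2s$.} We set
\begin{equation*}
 M=|x_j|^s,\qquad\eta=\zeta(x_j)/M,\qquad\eta'=\eta+\tau\D\zeta(x_j)\eta,\qquad\psi=b\cdot\eta'-Q(\widetilde\beta\cdot\eta).
\end{equation*}
By (iii), both $\zeta$ and $\D\zeta\,\zeta$ are globally Lipschitz. Freezing them at $x_j$ in \eqref{eq:u1} gives
\begin{equation}\label{eq:frozen}
 \big|\nabla u_1(x)-M(\eta'+\tau\nabla\psi(x))\big|\le C(1+|x-x_j|).
\end{equation}
The vector $\eta'$, the function $\psi$, and each derivative of $\psi$ are bounded uniformly in $j$ and $N$. Furthermore, $\nabla\psi=-\D(\mu-\nabla\vartheta)^\top\eta+O(\tau)$, so that $|\nabla\psi(x_j)|\ge c$ by (iii).

Let $F=\eta'\cdot\nabla\psi+\frac\tau2|\nabla\psi|^2$. We claim that $|\nabla F|>\tau^4$ somewhere in $B(x_j,\tau^{-2})$, if $N$ is large. Suppose not. By \eqref{eq:flat} applied to $\psi$, we have $|F|\le C\tau^2$ at one point of the ball, and then on all of it. The solution of $\dot z=\eta'+\tau\nabla\psi(z)$, $z(0)=x_j$, stays in the ball up to time $c\tau^{-2}$, and
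\begin{equation*}
 \frac{\mathrm d}{\mathrm dt}\nabla\psi(z)=\nabla F(z),\qquad
 \frac{\mathrm d}{\mathrm dt}\psi(z)=F(z)+\frac\tau2|\nabla\psi(z)|^2 .
\end{equation*}
By the first identity, $|\nabla\psi(z)|\ge c$ during this time. By the second, $\psi(z)$ then increases by at least $c/\tau$. This contradicts the boundedness of $\psi$ and proves the claim.

Since $\D^2F$ is bounded, the oscillation of $F$ on $B(x_j,2\tau^{-2})$ is at least $c\tau^8$. On this ball, \eqref{eq:frozen} and $\nabla f_1\in\cO(s)$ show that $\Phi_1-\tau^2M^2F$ has oscillation at most $CM\tau^{-4}$. Hence the oscillation of $\Phi_1$ is at least $c\tau^{10}M^2-CM\tau^{-4}$, which proves Step 2.

\emph{Step 3: if $f_n$ is saturated of degree $\nu>s$, then $\Phi_n$ is saturated of degree $2\nu$.} At some point of $B(x_j,N^a)$ we have $|\nabla f_n|\ge\frac12N^{-2a}|x_j|^\nu$. By \eqref{eq:flat}, at some point of $B(x_j,N^{3a})$ we have $|\nabla f_n|\le CN^{-3a}|x_j|^\nu$. Since $\nabla u_n-\nabla f_n\in\cO(s)$, the values of $\frac\tau2|\nabla u_n|^2$ at these two points differ by at least $c\tau N^{-4a}|x_j|^{2\nu}$. The other terms of $\Phi_n$ belong to $\cO(\nu)$, and Step 3 follows.

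The three steps and \eqref{eq:f} show that $f_m$ and $Qf_m$ are saturated of degree $s2^{m-1}>s$. Since $\nabla Q\underline u_m\in\cO(s)$, we get $|\nabla Qu_m|\ge\frac14N^{-2a}|x_j|^{s2^{m-1}}$ at some point of $B(x_j,N^a)\subset B_{2|x_j|}$. As $|\nabla Qu_m|\le2Q|\nabla u_m|$, the lemma follows with a larger $a$.
\end{proof}

\subsection{Global divergence}\label{sec:global}
Under (ii) we have $|\underline u_n|+|Q\underline u_n|\le C\jb x^2$ for $n\le KN$. For a given $R\ge1$ we write $\gamma_n=c_1\tau R^{-2}\Gamma_n(R)$. Then $\gamma_n\le\Gamma_n(R)$, and the conclusion of Lemma~\ref{lem:square} reads $\gamma_{n+1}\ge\gamma_n^2$.

\begin{lemma}\label{lem:spread}
If $m<n\le KN$ and $\gamma_m\ge1$, then
\begin{equation*}
 \min_{B_R}u_n\ge\tfrac18c_0^{n+1}\min\Big\{\gamma_m,\ \gamma_m^{2^{n-m-1}}e^{-16R^2/\tau}\Big\}-CR^2 .
\end{equation*}
\end{lemma}
\begin{proof}
Suppose first that the hypothesis of Lemma~\ref{lem:square} holds at the steps $m,\dots,n-2$. Then $\Gamma_{n-1}(R)\ge\gamma_m^{2^{n-m-1}}$. By \eqref{eq:f} and \eqref{eq:harnack}, we have on $B_R$ that
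\begin{equation*}
 f_n\ge\tfrac\tau4Q|\nabla u_{n-1}|^2\ge\tfrac14e^{-16R^2/\tau}\Gamma_{n-1}(R).
\end{equation*}
Otherwise, let $i\le n-2$ be the first of these steps at which the hypothesis fails. Then $\Gamma_i(R)\ge\gamma_m$, and the failure implies $Qf_{i+1}\ge\frac{c_0}8\gamma_m-CR^2$ on $B_R$. By \eqref{eq:flower}, $f_n\ge c_0^nQf_{i+1}$. In both cases the claim follows from $u_n=f_n+\underline u_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:div}]
(a) Fix a large $N$ and $n>m$, and let $R=2|x_j|$. By \eqref{eq:flower} and Lemma~\ref{lem:seed},
\begin{equation*}
 \max_{B_R}Qu_n\ge\tfrac14c_0^nN^{-a}|x_j|^{s2^m}-CR^2\to\infty,\qquad j\to\infty .
\end{equation*}
The transition density of $Q$ is at most $(2\pi\tau)^{-d/2}$. By Jensen's inequality, $\int e^{u_n}\dd x\ge(2\pi\tau)^{d/2}e^{Qu_n(x')}$ for every $x'$, and hence the integral is infinite.

(b) Lemma~\ref{lem:upper} with $m=0$ gives $u_{kN}\le\exp(CN2^{kN})$ on compact sets. For the lower bound, fix $\theta\in(0,1)$, and then $m$ so large that $\nu=s2^m$ satisfies $\nu\ge4$ and $\nu-3>\theta\nu$. Consider large $N$ for which there is $j$ with
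\begin{equation*}
 2^{\theta kN/2}\le R:=2|x_j|\le C2^{\theta kN/2}.
\end{equation*}
For a suitable $C$ there are infinitely many such $N$, and all large $N$ qualify if the ratios $|x_{j+1}|/|x_j|$ are bounded. Let $n_1=\lfloor\theta^2kN\rfloor$. We prove by induction that
\begin{equation}\label{eq:ind}
 \gamma_n\ge R^{(\nu-3)2^{n-m}},\qquad m\le n\le n_1 .
\end{equation}
The case $n=m$ follows from Lemma~\ref{lem:seed}. Assume \eqref{eq:ind} for some $n<n_1$, and note that $2^{n/2}\le R^\theta$. Lemma~\ref{lem:upper}, at $x=0$ and with $[u_m]\le C\jb x^{\nu/2}$, gives
\begin{equation*}
 U_{n+1}(R)\le(CNR^\theta)^{\nu2^{n-m}}+CR^2\le R^{(\nu-3)2^{n-m}}+CR^2\le\tfrac{c_0}8R^2\gamma_n\le\tfrac{c_0}8\Gamma_n(R).
\end{equation*}
Lemma~\ref{lem:square} now gives \eqref{eq:ind} for $n+1$.

In particular, $\gamma_{n_1}\ge\exp(2^{n_1-m})$. We apply Lemma~\ref{lem:spread} between the steps $n_1$ and $kN$. The second entry of the minimum is at least $\exp(2^{kN-m-1}-CN2^{\theta kN})$, and hence
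\begin{equation*}
 \min_{B_R}u_{kN}\ge\exp(2^{n_1-m-1})
\end{equation*}
for large $N$. Letting $\theta\to1$, along a diagonal subsequence if the ratios are unbounded, completes the proof.
\end{proof}

\begin{remark}
The divergence cannot be removed by subtracting constants from $u_n$. By \eqref{eq:f},
\begin{equation*}
 \E[f_N(Z_0)]\le2C_HT+\tau\sum_{n=0}^{N-1}\E\big[|\nabla u_n(Z_{N-n})|^2\big].
\end{equation*}
Since $f_N\ge0$, Theorem~\ref{thm:div}(b) shows that the mean square gradient along the training paths also grows doubly exponentially.
\end{remark}

\subsection{Divergence at the critical tail}\label{sec:critical}
In this subsection $d=1$ and $\mu=b=0$. We first take $\tau=1$, and show that a steep linear function can be made to explode by an arbitrarily small perturbation.

\begin{lemma}\label{lem:model}
There are $\kappa\ge1$ and Schwartz functions $\psi_i$, $i\ge1$, with $\|\D^l\psi_i\|\le C_l2^{-i}$ for all $l\ge0$, such that the solution of $V_{n+1}=\cS V_n$, $V_0(x)=-\kappa x+\psi_i(x)$, with $\tau=1$, satisfies $\Gamma_{2i}(\kappa^{1/4}2^i)\ge\exp(2^i)$.
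\end{lemma}
\begin{proof}
The constants in this proof are independent of $i$ and of $\kappa$, which is taken large. We write $V_n=-\kappa x+\frac12\kappa^2n+\delta_n$, so that
\begin{equation*}
 \delta_{n+1}=\mathcal L\delta_n+\tfrac12Q(\delta_n'^2),\qquad\mathcal L\delta=Q(\delta-\kappa\delta').
\end{equation*}
In the norm $\|\delta\|_*=\|\jb\cdot^2[\delta]\|$ we have $\|\mathcal L\delta\|_*\le C_2\kappa\|\delta\|_*$ and $\|Q(\delta'^2)\|_*\le C_2\|\delta\|_*^2$ for some $C_2$.

\emph{Step 1: linear growth.} We follow the standard route from linear to nonlinear instability, cf.\ \cite{GS}. The Fourier multiplier of $\mathcal L$ is $(1-\mathrm i\kappa\omega)e^{-\omega^2/2}$. Fix a real $\phi_0\ne0$ whose Fourier transform is smooth and supported in $1\le|\omega|\le2$. On this set the reciprocal of the multiplier and its first two derivatives are bounded by $C/\kappa$. Hence the real Schwartz functions $\phi_j=\mathcal L^{-j}\phi_0$ satisfy
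\begin{equation*}
 \|\phi_j\|_*\le C_3\Lambda^{-j},\qquad\|\D^l\phi_j\|\le C_32^l\Lambda^{-j},\qquad\Lambda=\kappa/C_3,
\end{equation*}
for some $C_3$. We choose $\psi_i=\kappa^{3/2}\phi_i$. For $n\le i$, let $r_n=\|\delta_n-\kappa^{3/2}\phi_{i-n}\|_*$ and $a_n=C_3\kappa^{3/2}\Lambda^{n-i}$. Then
\begin{equation*}
 r_0=0,\qquad r_{n+1}\le C_2\kappa r_n+C_2(a_n+r_n)^2 .
\end{equation*}
For large $\kappa$ we have $5C_2\max(\kappa,a_i)\le\Lambda^2$, and induction gives $r_n\le5C_2a_n^2/\Lambda^2\le a_n$. Thus
\begin{equation}\label{eq:linear}
 \|\delta_i-\kappa^{3/2}\phi_0\|_*\le C\kappa .
\end{equation}

\emph{Step 2: squaring.} We restart the scheme from $V_i$, and let $\Gamma_j$ and $U_j$ refer to the restarted scheme. Let $R_j=\kappa^{1/4}2^j$. By \eqref{eq:linear}, $\Gamma_0(R_0)\ge(Q|V_i'|(0))^2\ge c\kappa^3$.

For a large $C_*$, the functions $w_j=C_*(\kappa+[\delta_{i+j}])$ satisfy the hypothesis of \eqref{eq:jensen}, and $w_0\le C\kappa+C\kappa^{3/2}\jb\cdot^{-2}$. For the chain started at $R_j$, we get from \eqref{eq:moments} that
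\begin{equation*}
 \|w_0(\widetilde Z_{j+1})\|_{L^{2^j}(\Omega)}\le C\kappa+C\kappa^{3/2}R_j^{-2}\big\|(1+\Delta_{j+1})^2\big\|_{L^{2^j}(\Omega)}\le C\kappa .
\end{equation*}
Hence $Q|\delta_{i+j}|(R_j)\le(C\kappa)^{2^j}$. The function $-\kappa x$ takes its minimum over $B_{R_j}$ at $R_j$, and therefore
\begin{equation*}
 U_j(R_j)\le\tfrac12\kappa^2j+(C\kappa)^{2^j}+C\kappa^{3/2}\le(C\kappa)^{2^j},\qquad j\ge1 .
\end{equation*}
Let $\widetilde\gamma_j=c_1\kappa^{-1/2}4^{-j-2}\Gamma_j(R_j)$, so that $\widetilde\gamma_0\ge c_2\kappa^{5/2}$ for some $c_2>0$. Assume that $\widetilde\gamma_j\ge(c_2\kappa^{5/2})^{2^j}$. If $\kappa$ is large, independently of $j$, then
\begin{equation*}
 U_{j+1}(R_{j+1})\le(C^2\kappa^2)^{2^j}\le\tfrac{c_0}8\widetilde\gamma_j\le\tfrac{c_0}8\Gamma_j(R_{j+1}),
\end{equation*}
and Lemma~\ref{lem:square} gives $\widetilde\gamma_{j+1}\ge\widetilde\gamma_j^2$. By induction, $\Gamma_j(R_j)\ge\exp(2^j)$ for all $j$, and we take $j=i$.
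\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}(b)]
Let $I_i=[\frac124^i,\frac324^i]$, $i\ge1$. We choose an even smooth function $\ell_*$, with $\ell_*'=-\kappa\sqrt{8i}$ on $I_i$, with $\ell_*'$ monotone between these intervals, and with bounded derivatives of order at least two. Let $\widetilde\chi$ be smooth, equal to $1$ on $[\frac12,\frac32]$, and supported in $(\frac25,\frac85)$. We define
\begin{equation*}
 \log q_0(x)=\text{const}+\ell_*(x)+\sum_{i\ge1}\widetilde\chi(4^{-i}x)\,\psi_i\big(\sqrt{8i}\,(x-4^i)\big).
\end{equation*}
The terms of the sum have disjoint supports, and their $l$th derivatives are bounded by $C_li^{l/2}2^{-i}$. Hence $q_0$ can be normalized, and it satisfies (ii) and \eqref{eq:tail} with $\alpha=\frac12$.

Let $N=8i$. The functions $\bar u_n(x)=\text{const}+V_n(\sqrt N(x-4^i))$ solve the scheme with $\tau=1/N$, and $\bar u_0=u_0$ on $I_i$ for a suitable constant. By Lemma~\ref{lem:model}, $\tau(Q|\bar u_{2i}'|)^2\ge\exp(2^i)$ at a point within distance $\kappa^{1/4}2^i$ of $4^i$. At this point we apply Lemma~\ref{lem:locality}, with $\rho=4^{i-1}$ and $A\le C2^N$. For large $i$ it gives
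\begin{equation*}
 Q[u_{2i}-\bar u_{2i}]\le\exp(Ci4^i-c16^i/i^2)\le1 .
\end{equation*}
With $R=2\cdot4^i$, the solution $u_n$ therefore satisfies $\Gamma_{2i}(R)\ge\frac14\exp(2^i)$ and $\gamma_{2i}\ge\exp(2^{i-1})$. We apply Lemma~\ref{lem:spread} between the steps $2i$ and $8i$. The second entry of the minimum is at least $\exp(2^{7i-2}-512\,i\,2^{4i})$, and hence $u_N\ge\exp(2^{i-2})$ on $B_R$ for large $i$.
\end{proof}

\section{Convergence proofs}\label{sec:conv}
Theorems~\ref{thm:tail}(a) and \ref{thm:repair} both follow from an error estimate for data that depend on $N$. We call $g(x)=G(\jb x)$ a \emph{weight} if $G\in C^2([1,\infty))$, $G(1)=1$, $0\le tG'(t)\le G(t)$ and $t^2|G''(t)|\le CG(t)$. Since $G(t)/t$ is nonincreasing, a weight satisfies
\begin{equation}\label{eq:weight}
 1\le g(x)\le\jb x,\qquad g(x')\le g(x)\big(1+|x'-x|/\jb x\big).
\end{equation}

\begin{proposition}\label{prop:core}
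Let $0\le\theta<\frac12$. Suppose that the data and a weight $g$, all of which may depend on $N$, satisfy
\begin{gather*}
 \ell_k\le C,\qquad\ell_k(0)\ge-C,\qquad|\nabla\ell_k|\le Cg,\qquad\|\D^i\ell_k\|\le C_i,\quad i\ge2,\\
 g\le CN^\theta,\qquad g^4\le CN^{1/2}\jb x .
\end{gather*}
Then $|u_n-\log p(t_n)|\le C\tau g^4$ on $\R^d$, for all large $N$ and all $n\le KN$.
\end{proposition}

\subsection{Local convergence}
In this subsection we assume the hypotheses of Proposition~\ref{prop:core}.

\begin{lemma}\label{lem:cons}
The function $v=\log p$ satisfies $v\ge-C\jb x^2$, $|\D^iv|\le C_ig^i$ for $i\ge1$, and
\begin{equation*}
 |\cS v(t_n)+\lambda_{n+1}-v(t_{n+1})|\le C\tau^2g^4 .
\end{equation*}
\end{lemma}
\begin{proof}
In \eqref{eq:FK} we have $\Pi\le C$, and Jensen's inequality gives $p\ge e^{-C\jb x^2}$. Since the noise is additive, the derivatives of $X$ with respect to $x$ are bounded by deterministic constants, and $\Delta=\sup_{t\le T}|X_t-x|$ is uniformly sub-Gaussian. Differentiating \eqref{eq:FK} and using \eqref{eq:weight}, we get
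\begin{equation*}
 |\D^ip(t,x)|\le C_ig(x)^i\,\E\big[(1+\Delta/\jb x)^i\,\Pi\big].
\end{equation*}
The event $\Delta\le A\jb x$ contributes at most $(1+A)^ip$ to the expectation. Its complement contributes at most $C_ie^{-cA^2\jb x^2}$, which is at most $C_ip$ for a large fixed $A$. Thus $|\D^ip|\le C_ig^ip$, and the bounds for $\D^iv$ follow.

By \eqref{eq:HJ}, between the updates we have $|\D^i\partial_tv|\le C_ig^{i+2}$, and then $|\partial_t^2v|\le Cg^4$. Moreover, \eqref{eq:ito}, applied twice to $v$ and once to $H(\cdot,\nabla v)$, gives together with \eqref{eq:weight} that
\begin{equation*}
 |Qv-v-\tau A_bv|\le C\tau^2g^4,\qquad|(Q-I)H(\cdot,\nabla v)|\le C\tau g^4 .
\end{equation*}
Taylor's formula in time completes the proof.
\end{proof}

The operator $\cS$ is not monotone, but it is nearly so on functions with moderate gradients. The linearization below is an analogue of the one for truncated BSDE schemes in \cite[Section 2.2]{CR16}. Fix $\theta'\in(\theta,\frac12)$, and let $\mathcal C$ be the set of $\phi\in C_{\mathrm p}^\infty$ with $\|\nabla\phi\|\le N^{\theta'}$ and $\|\D^2\phi\|\le N^{\theta'+1/2}$.

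\begin{lemma}\label{lem:stab}
Let $N$ be large. If $\phi\in\mathcal C$ and $V=\nabla\phi-\beta$, then for each $x$ there is a random variable $\Xi$ such that, for all $f\in C_{\mathrm p}^\infty$,
\begin{equation}\label{eq:kernel}
 Q(f+\tau V\cdot\nabla f)(x)=\E[\Xi f(Z^x)],\qquad\E[\Xi]=1,\qquad\E\big[\Xi^-(1+|\xi|)^4\big]\le\tau .
\end{equation}
Moreover, $u_n\in\mathcal C$ for all $n\le KN$.
\end{lemma}
\begin{proof}
Gaussian integration by parts gives the first identity with
\begin{equation*}
 \Xi=1+\sqrt\tau\,V(Z^x)\cdot\xi-\tau\diver V(Z^x),
\end{equation*}
and $f=1$ gives the second. Since $|\Xi-1|\le CN^{\theta'-1/2}(1+|\xi|)$, the negative part $\Xi^-$ vanishes unless $|\xi|\ge cN^{1/2-\theta'}$. This proves \eqref{eq:kernel}.

Let $\phi\in\mathcal C$ and $\Psi=\phi+\tau H(\cdot,\nabla\phi)$. For a unit vector $e$ we have
\begin{equation*}
 \partial_e\Psi=\partial_e\phi+\tau V\cdot\nabla\partial_e\phi-\tau\big(\partial_e\beta\cdot\nabla\phi+\partial_e\diver\mu\big).
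\end{equation*}
We apply \eqref{eq:kernel} to $f=\partial_e\phi$, and use $\E|\Xi|\le1+2\tau$, \eqref{eq:grad} and $\|J\|\le1+C\tau$. This gives
\begin{equation*}
 1+\|\nabla\cS\phi\|\le(1+C\tau)(1+\|\nabla\phi\|).
\end{equation*}
Since $\tau\|\D^2\phi\|\le1$, we also have $\|\nabla\Psi\|\le C(1+\|\nabla\phi\|)$, and then $\|\D^2\cS\phi\|\le C\tau^{-1/2}(1+\|\nabla\phi\|)$ by \eqref{eq:grad}. Each of the $K$ updates adds at most $CN^\theta$ to the gradient and $C$ to the Hessian. Hence, if $u_0,\dots,u_{n-1}\in\mathcal C$, then $\|\nabla u_n\|\le CN^\theta$ and $\|\D^2u_n\|\le CN^{\theta+1/2}$. For large $N$ this implies $u_n\in\mathcal C$, and the claim follows by induction.
\end{proof}

\subsection{Global convergence}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Let $w=g^4$, so that $|\nabla w|+|\D^2w|\le Cw/\jb x\le CN^{1/2}$. We write $v_n=v(t_n)$, and assume that $|u_n-v_n|\le\varepsilon w$ for some $\varepsilon\le N^{-1/2}$. By Lemma~\ref{lem:cons}, the functions $\psi_\pm=v_n\pm\varepsilon w$ belong to $\mathcal C$. Since $H$ is quadratic,
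\begin{equation*}
 \cS\psi_\pm-\cS v_n=\pm\varepsilon Q\Big(w+\tau\big(\nabla v_n-\beta\pm\tfrac\varepsilon2\nabla w\big)\cdot\nabla w\Big).
\end{equation*}
Here $|\nabla v_n|\le C\jb x$ and $\varepsilon|\nabla w|\le C$. By \eqref{eq:ito} and \eqref{eq:weight} we obtain
\begin{equation}\label{eq:barrier}
 |\cS\psi_\pm-\cS v_n\mp\varepsilon w|\le C\varepsilon\tau w .
\end{equation}
Next we use \eqref{eq:kernel} with $\phi=\frac12(u_n+\psi_+)\in\mathcal C$. Since $-2\varepsilon w\le u_n-\psi_+\le0$,
\begin{equation*}
 \cS u_n(x)-\cS\psi_+(x)=\E\big[\Xi\,(u_n-\psi_+)(Z^x)\big]\le2\varepsilon\,\E[\Xi^-w(Z^x)]\le C\varepsilon\tau w(x).
\end{equation*}
In the same way, $\cS u_n-\cS\psi_-\ge-C\varepsilon\tau w$. Together with \eqref{eq:barrier} and Lemma~\ref{lem:cons}, this gives
\begin{equation*}
 |u_{n+1}-v_{n+1}|\le\big((1+C\tau)\varepsilon+C\tau^2\big)w .
\end{equation*}
The recursion $\varepsilon_0=0$, $\varepsilon_{n+1}=(1+C\tau)\varepsilon_n+C\tau^2$ yields $\varepsilon_n\le C\tau$ for $n\le KN$. This is below $N^{-1/2}$ for large $N$, which closes the induction.
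\end{proof}

For $r\ge1$, let $G_r(t)=(r+1)t/(r+t)$, which lies between $\frac12\min(t,r)$ and $2\min(t,r)$. Differentiation shows that $G_r$ and $(1+\log G_r)^\alpha$, $0\le\alpha\le1$, define weights, uniformly in $r$. Below, $\bar p$ denotes the exact filter for the data $\bar\ell_k$.

\begin{proof}[Proof of Theorem~\ref{thm:tail}(a)]
Let $r=2^{KN}$, $\bar\ell_k=\chi_r\ell_k$ and $g=(1+\log G_r(\jb x))^\alpha$. By (ii) and \eqref{eq:tail}, the hypotheses of Proposition~\ref{prop:core} hold for these data with $\theta=\alpha$. Hence the corresponding solution of \eqref{eq:scheme} satisfies
\begin{equation*}
 |\bar u_n-\log\bar p(t_n)|\le C\tau(1+\log\jb x)^{4\alpha}.
\end{equation*}
Let $|x|\le C\sqrt r$. Lemma~\ref{lem:locality} with $\rho=r/2$ gives, for large $N$,
\begin{equation*}
 |u_n(x)-\bar u_n(x)|\le\exp(CNr-cr^2/N^2)\le\tau .
\end{equation*}
By \eqref{eq:FK}, $|p-\bar p|\le C\,\mathbb P(\sup_t|X_t|\ge r)\le Ce^{-cr^2}$ at $x$, while $p,\bar p\ge e^{-Cr}$ there by Jensen's inequality. Thus $|\log p-\log\bar p|\le\tau$ at $x$, and the triangle inequality completes the proof.
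\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:repair}]
By (ii), the data $\bar\ell_k$ are uniformly bounded from above, they satisfy $|\nabla\bar\ell_k|\le C\min(\jb x,r)$, and their higher derivatives are bounded uniformly in $r$. The weight $g=G_r(\jb x)$ satisfies $g\le2N^{1/6}$ and $g^4\le8N^{1/2}\jb x$. Proposition~\ref{prop:core} gives $|\bar u_n-\log\bar p(t_n)|\le C\tau g^4\le C$, and hence
\begin{equation*}
 \big|e^{\bar u_n}-\bar p(t_n)\big|\le C\tau\jb x^4\,\bar p(t_n).
\end{equation*}
For both sets of data, the integrand in \eqref{eq:FK} is at most $Ce^{-c|X_t|}$. Let $\Delta=\sup_{t\le T}|X_t-x|$, which has all exponential moments. Since $|X_t|\ge|x|-\Delta$, we get $\bar p\le Ce^{-c|x|}$. The two integrands agree unless $X$ leaves $B_r$, and then also $|X_t|\ge r-2\Delta$. Therefore
\begin{equation*}
 |p-\bar p|\le Ce^{-c(r+|x|)/2}\le C\tau e^{-c|x|/2},
\end{equation*}
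since $r\ge(\log N)^2$. This proves the estimate, with a smaller $c$. The last assertion follows because $\int p(t,x)\dd x$ is bounded away from zero on $[0,T]$.
\end{proof}

\section{Examples and discussion}\label{sec:ex}

\subsection{The high-dimensional tanh process}
In \cite[Section 4.5]{BALR} the dimension is $d=10$, the drift is $\mu_i(x)=\sum_lC_{i,l}\tanh(x_l)$, and the entries of $(C_{i,l})$ and $\sigma$ are drawn uniformly from $[-0.5,0.5]$. The prior and the measurement noise are standard normal, and the measurement function is the identity. Thus $\nabla\ell_0(x)=y_0-2x$. We take $s=1$, $\vartheta=0$ and $x_j=je_1$. The second component of $\D\mu(x_j)^\top\nabla\ell_0(x_j)$ equals
\begin{equation*}
 -2jC_{1,2}+\sum_iC_{i,2}(y_0)_i .
\end{equation*}
Almost surely $C_{1,2}\ne0$ and $\sigma$ is invertible, and then (i)--(iii) hold. Consequently, for every measurement sequence and every auxiliary drift, the logarithmic filter diverges at every point, and for large $N$ it cannot be normalized from the third step on. Theorem~\ref{thm:repair} applies to the same model.

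\subsection{Further examples}
Condition (iii), with bounded ratios, holds for every nonconstant periodic drift, with a Gaussian prior and linear Gaussian measurements. Indeed, $\D^2\ell_0$ is then a constant invertible matrix, and we can take $x_j=z+je$, where $\D\mu(z)\ne0$ and $e$ is a period with $\D\mu(z)^\top\D^2\ell_0\,e\ne0$. It also holds for a Brownian state with a Gaussian prior that is observed through $\sin x$ in standard normal noise, with $\vartheta=-\frac12(y_0-\sin x)^2$.

In the other direction, Theorem~\ref{thm:tail}(a) applies with $\alpha=0$ to Student or logistic priors. These may be combined with linear measurements in Student noise, or with a measurement function in $C_{\mathrm b}^\infty$ in Gaussian noise.

\subsection{Scope of the results}
In linear Gaussian models with affine $b$, the iterates remain quadratic polynomials. Benchmarks against the Kalman filter therefore cannot reveal the growth in Lemma~\ref{lem:seed}. Theorem~\ref{thm:tail} is sharp for classes of models, and it does not say that every model with lighter tails diverges. In particular, the one-dimensional drift $\tanh$ with Gaussian data does not satisfy (iii), and we do not decide whether the unmodified scheme converges in that case. We also do not treat state-dependent or degenerate noise.

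Finally, the theorems concern exact regressions. A trained ReLU network is globally Lipschitz and sees only finitely many samples, so that there is no conflict with the accuracy reported in \cite{BALR,BR}, nor with the convergence theorem for the density scheme. However, for the models of Theorem~\ref{thm:div}, this accuracy cannot be explained by adding a small time discretization error to a small regression error. A convergence theory for the logarithmic filter has to include some control of the tails, and Theorem~\ref{thm:repair} shows that, for the time discretization, it is enough to impose it on the data.

\end{document}
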